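# The Lifetime of a Target-Network Prior: Tight PAC-Bayes Bounds under Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes prior built from target networks precedes the current minibatch, but it was trained on the buffer from which that minibatch is drawn. We determine the price of this reuse. We consider a fixed buffer of $N$ i.i.d. transitions, a bounded loss, $T$ uniform minibatches of size $b$, and learners that remember only samples from their posteriors. If the per-step KL divergences sum to $K$ in expectation, the worst-case expected generalization gap is, up to universal constants,
$$\frac{\sqrt{bK}}{N}+\frac{K}{N\log(e+K/b)},$$
until it reaches the trivial ceiling $\min\{1,Tb/N\}$. The standard bound is $\sqrt{K/(2N)}$. A high-probability version, stated in terms of realized log-density ratios, adds only $O(\sqrt{\log(1/\delta)/N})$. For small $\varepsilon$ and $b/N$, and $b\varepsilon^2\ge1$ nats per step, a minibatch certificate of width $\varepsilon$ stays valid up to a constant factor for $\Theta(\varepsilon^{-1}\log(1+\varepsilon N/b))$ epochs, and can fail after that. The lower bounds hold for the squared temporal-difference loss.

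## 1 Introduction

Replay lets an agent learn from each transition many times, which makes its critic hard to certify. The PAC-Bayesian Actor-Critic (PBAC) of Tasdighi et al. [15] trains critics on a PAC-Bayes bound whose prior is built from the target networks. Its authors argue that the bound remains valid because the targets come from the previous gradient step, while the bound concerns the current minibatch.

With replay, this argument controls only the loss on the buffer. The targets may already have overfitted that buffer. The usual remedy is to charge for all earlier steps through the chain rule. This adds $\sqrt{K/(2N)}$ to the bound, which overtakes the width of the minibatch certificate after about one epoch.

We show that the first argument is too optimistic and the second too pessimistic. For a fixed i.i.d. buffer, a bounded loss, and learners that remember only posterior samples, we prove three results.

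1. A PAC-Bayes bound holds for any prior built from the training history, with an observable correction term (Theorems 1 and 2). It assumes nothing about the noise, the gradients or the architecture.
2. The resulting bound on the expected gap is optimal up to universal constants for all $N,b,T,K$ (Theorem 3).
3. In the regime described in the abstract, the number of epochs for which the minibatch argument survives is determined up to constants (Theorem 4).

The restriction on memory is necessary. A learner that carries its posterior itself forward can have a constant gap with arbitrarily small total KL divergence (Proposition 2).

## 2 Background and prior art

### 2.1 Reinforcement learning

Fix a policy $\pi$, rewards in $[0,R]$ and a discount $\gamma\in[0,1)$. We treat state-action pairs as states. Let $P$ be the law of a stationary transition $z=(s,r,s')$. A critic $X$ with values in $[0,R/(1-\gamma)]$ has normalized temporal-difference (TD) loss
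$$\ell(X,z)=\frac{(1-\gamma)^2}{R^2}\big(r+\gamma X(s')-X(s)\big)^2\in[0,1].$$
The buffer is $\mathcal D=(Z_1,\dots,Z_N)\sim P^N$. We write $L$, $\widehat L_{\mathcal D}$ and $\widehat L_I$ for the mean loss under $P$, on the buffer, and on a minibatch $I\subseteq[N]$. For a distribution $\rho$ over critics, these quantities are averaged over $X\sim\rho$.

Jensen's inequality and Bellman contraction give $\|X-Q_\pi\|^2\le R^2L(X)/(1-\gamma)^4$ in the stationary norm. Upper bounds on $L$ therefore certify the value error. We do not use the variance subtraction in [15, Lemma 1], whose proof replaces an expected conditional variance by the larger unconditional one.

### 2.2 PAC-Bayesian analysis

Suppose that the prior $\rho_0$ is independent of $b$ i.i.d. observations indexed by $I$, and fix $\nu>0$. With probability at least $1-\delta$, all $\rho$ satisfy [1, 5]
$$L(\rho)\le\widehat L_I(\rho)+\frac{\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)}{\nu}+\frac{\nu}{8b}.\tag{1}$$
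This is the statistical step of [15], specialized to independent transitions. If the numerator is at most $\kappa$, the choice $\nu=\sqrt{b\kappa}$ gives a certificate of width $\frac98\sqrt{\kappa/b}$.

### 2.3 Data reuse

Earlier work handles reuse in four ways.

**(i) Split or private priors.** The prior is fitted on separate data, or by a differentially private algorithm [6, 10]. A small per-step KL divergence does not imply privacy.

**(ii) Chain-rule bounds.** The sum $K$ of the expected per-step divergences bounds the mutual information between the data and the training history. The expected gap is then at most $\sqrt{K/(2N)}$ [13, 17]. To our knowledge, this is the best earlier rate in terms of $K$ under our assumptions. Subsampling does not remove the information: if the state space is large, a step that publishes one transition passes nearly all of its KL cost to the mutual information.

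**(iii) Noisy gradient methods.** Bounds of order $1/N$ are known for Langevin dynamics and related updates [11, 12, 16]. They rely on an additive noise model and on gradient norms or variances.

**(iv) Subsampling queries.** The closest work is by Blanc [3]. He shows that $T$ adaptive queries on subsamples of size $b$, each with $Y$ possible outputs, have bias of order $\sqrt{bTY}/N$. This is exponential in the number of output bits and does not apply to continuous critics. With uniform priors, our result gives $O\big((\sqrt{bT\log Y}+T\log Y)/N\big)$. His bound remains better for many queries with very small ranges, and it also covers tests of several data points.

## 3 PAC-Bayes under replay

### 3.1 The replay protocol

A *replay learner* runs for $T$ steps. At step $t$ it does the following.

1. It forms a prior $\rho_t^0$ from its earlier draws $W_{<t}$.
2. It receives a uniform $b$-subset $I_t\subseteq[N]$ and a seed $\omega_t$, independent of each other, of $\mathcal D$ and of the past.
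3. It forms a posterior $\rho_t\ll\rho_t^0$ from $W_{<t}$, $I_t$, $(Z_i)_{i\in I_t}$ and $\omega_t$.
4. It draws $W_t\sim\rho_t$.

Nothing else is remembered. All maps and densities are assumed jointly measurable.

A draw $W_t$ may be an entire ensemble. Polyak-averaged targets are functions of $W=(W_1,\dots,W_T)$, so they may serve as priors. The seeds can supply bootstrap masks, and they can turn $I_t$ into a minibatch drawn with replacement.

The output is any function of $W$, and we write $\ell(W,z)\in[0,1]$ for its loss. Our upper bounds hold for every such loss. Define
$$\Delta=L(W)-\widehat L_{\mathcal D}(W),\qquad \widehat K=\sum_{t=1}^T\log\frac{d\rho_t}{d\rho_t^0}(W_t),\qquad q=\frac bN.$$
As in single-draw PAC-Bayes bounds [5, 14], $\widehat K$ is observable. Its mean is $\sum_t\mathbb E\,\mathrm{KL}(\rho_t\|\rho_t^0)$. The number of epochs is $qT$.

We use Bennett's function $\phi(x)=(1+x)\log(1+x)-x$. Its inverse on $[0,\infty)$ satisfies $\phi^{-1}(u)\asymp\sqrt u+u/\log(e+u)$. All proofs are in Appendix A.

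### 3.2 A PAC-Bayes bound for replay-trained priors

For $x>0$, let
$$\Gamma_x=\frac{24x}{N}\Big(b+\frac{\widehat K}{\phi(x)}\Big),\qquad\lambda_x=\min\Big\{1,\frac{\phi(x)}{25x}\Big\}.$$

**Theorem 1.** *For every replay learner, every $x>0$ and every $\lambda\in(0,\lambda_x]$,*
$$\mathbb E\exp\{\lambda N(\Delta-\Gamma_x)\}\le\exp(2\lambda^2N).$$

The number of steps does not appear. The inequality gives the following certificates.

**Theorem 2.** *Consider a replay learner and $\delta\in(0,1)$.*

*(a) Fix $x>0$ and $\nu\in(0,N\lambda_x]$, and let $\rho_0$ be any prior built from $W$. With probability at least $1-\delta$, simultaneously for all $\rho$,*
$$L(\rho)\le\widehat L_{\mathcal D}(\rho)+\frac{\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)}{\nu}+\frac{2\nu}{N}+\Gamma_x.$$

*(b) Fix $K\ge0$. With probability at least $1-\delta$, either $\widehat K>K$ or*
$$\Delta\le49\,q\,\phi^{-1}\Big(\frac{K+\log(1/\delta)}{b}\Big)+\sqrt{\frac{8\log(1/\delta)}{N}}.$$

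The function $\phi^{-1}$ is subadditive and $\phi^{-1}(u)\le\sqrt{2u}+u$. Hence (b) gives
$$\Delta=O\Big(q\,\phi^{-1}(K/b)+\sqrt{\log(1/\delta)/N}\Big).$$
The last term is already present for a fixed critic.

We have not optimized these constants. In expectation, a separate argument gives small ones, at the cost of the logarithmic gain.

**Proposition 1.** *If a replay learner has $\mathbb E\widehat K\le K$ and $N>b+\sqrt{2bK}$, then*
$$\mathbb E\Delta\le\frac{\sqrt{2bK}+2K/3}{N-b-\sqrt{2bK}}.$$

### 3.3 A matching lower bound

Let $\mathcal G(N,b,T,K)$ be the supremum of $\mathbb E\Delta$ over data distributions, $[0,1]$-valued losses and replay learners with $\mathbb E\widehat K\le K$.

**Theorem 3.** *For all $1\le b\le N$, $T\ge1$ and $K>0$,*
$$\frac1{16}\le\frac{\mathcal G(N,b,T,K)}{\min\{1,\ qT,\ q\,\phi^{-1}(K/b)\}}\le48.$$
*For every $\gamma$, the lower bound is attained with the TD loss on a finite Markov reward process. The learner's prior is a perturbed copy of its previous critic, and $\mathrm{KL}(\rho_t\|\rho_t^0)\le K/T$ on every path.*

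There are two regimes. For $K\le b$, the gap has order $q\sqrt{K/b}$, the effect of overfitting a single minibatch. For $K\gg b$, it has order $K/(N\log(K/b))$, the effect of memorizing transitions at $\log(K/b)$ nats each. No adaptive combination of minibatches does substantially more.

### 3.4 The lifetime of a minibatch certificate

Let $1\le\kappa\le b/64$ and $q\le1/9$. Set
$$\varepsilon=\sqrt{\kappa/b},\qquad T^*=\varepsilon^{-2}\phi(\varepsilon/q).$$
After $T$ steps, build a prior $\rho_0$ from $W$ and draw a new uniform minibatch $I$ from the same buffer.

**Theorem 4.** *(a) Suppose $T\le T^*$. With probability at least $1-\delta$, either $\widehat K>T\kappa$, or every $\rho$ with $\mathrm{KL}(\rho\|\rho_0)+\log(2/\delta)\le\kappa$ satisfies*
$$L(\rho)\le\widehat L_I(\rho)+51\varepsilon.$$

*(b) For every $C\ge1$ there is $C'$, depending only on $C$, such that the following holds whenever $\varepsilon\le1/C'$ and $T\ge C'T^*$. There is a TD problem and a replay learner with all per-step divergences at most $\kappa$ for which, with probability at least $3/4$,*
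$$\widehat K\le T\kappa\quad\text{and}\quad L(\rho_0)\ge\widehat L_I(\rho_0)+C\varepsilon.$$

Measured in epochs, the threshold is
$$qT^*\asymp\varepsilon^{-1}\log(1+\varepsilon N/b).$$
Part (b) shows that (1) can fail for a prior from the previous step, even when the current KL term is zero. Part (a) shows that such a prior outlives the chain-rule guarantee by a large factor when $1/\varepsilon$ and $N/b$ are both large.

One might instead use the previous posterior *distribution* as the next prior. This lies outside our protocol, and no comparable bound holds.

**Proposition 2.** *For all $1\le b\le N$, $T\ge1$ and $\varepsilon\in(0,1]$, there is a TD problem with the following property. Starting from a data-free $\rho_0$, one can compute each $\rho_t$ from $\rho_{t-1}$ and the minibatch $I_t$ so that*
$$\mathrm{KL}(\rho_t\|\rho_{t-1})\le\frac{b\varepsilon^2}{3},\qquad\mathbb E\big[L(\rho_T)-\widehat L_{\mathcal D}(\rho_T)\big]\ge\frac{1-e^{-qT\varepsilon/2}}{5}.$$

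For $qT\ge1$, take $\varepsilon=1/(qT)$. The total divergence is then at most $N/(3qT)$, which tends to zero as $T$ grows, while the gap exceeds $1/13$.

## 4 Conclusion

For replay learners on a fixed i.i.d. buffer, we determined up to constants the worst-case gap that a KL budget permits. We also determined how long a prior from earlier steps supports a minibatch certificate.

Our lower bounds are worst-case statements and do not show that PBAC overfits in practice. Our upper bounds do not certify its implementation, which updates an ensemble by gradient steps and approximates the divergence. They apply to variants that sample their iterates and account for the exact density ratio. Changing policies, growing buffers and dependent transitions remain open.

## References

1. P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 2024.
2. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.
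3. G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023. arXiv:2302.08661.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
5. O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
6. G. K. Dziugaite, D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.
7. V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.
8. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
10. C. H. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.
11. J. Li, X. Luo, M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.
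12. W. Mou, L. Wang, X. Zhai, K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. *COLT*, 2018.
13. A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.
14. O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.
15. B. Tasdighi, M. Haussmann, N. Werge, Y.-S. Wu, M. Kandemir. Deep exploration with PAC-Bayes. arXiv:2402.03055.
16. H. Wang, R. Gao, F. P. Calmon. Generalization bounds for noisy iterative algorithms using properties of additive noise channels. *JMLR*; arXiv:2102.02976.
17. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

# Appendix

## A Proofs and derivations

The proof of Theorem 1 combines exponential tilting [4] with a leave-one-out comparison, as in stability arguments [3, 7]. Its choice of an extremal schedule is modeled on density restoration in communication complexity [8].

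### A.1 Auxiliary results

We use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^F.\tag{DV}$$

The function $\phi$ is convex on $[-1,\infty)$ and satisfies $\phi(\xi)\ge\phi(|\xi|)$. On $(0,\infty)$, the ratio $\phi(x)/x$ increases and $\phi(x)/x^2$ decreases from $1/2$. Consequently, for $\xi\ge-1$, $\sigma,x>0$ and $c\ge1$,
$$\min\Big\{\frac{\xi^2}{\sigma},|\xi|\Big\}\le\frac{\sigma}{\phi(\sigma)}\phi(\xi),\tag{2}$$
$$\phi(x)\ge\phi(1)\min\{x,x^2\},\qquad\phi(cx)\le c^2\phi(x),\tag{3}$$
where $0.386<\phi(1)<0.387$.

The first lemma is entropic independence of uniform subsets [2]. We include the short proof.

**Lemma 1.** *Let $U\sim\mu$ be a random $k$-subset of an $n$-element set, and let $u_i=\mu(i\in U)$. For every positive $\bar q\ge k/n$,*
$$\sum_i\bar q\,\phi\Big(\frac{u_i-k/n}{\bar q}\Big)\le\mathrm{KL}(\mu\|\mathrm{Unif}).$$

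*Proof.* The case $k=0$ is trivial. Otherwise the numbers $nu_i/k$ have mean one, so Maclaurin's inequality gives $\mathbb E_{\mathrm{Unif}}\prod_{i\in U}(nu_i/k)\le1$. By (DV), $\sum_iu_i\log(nu_i/k)\le\mathrm{KL}(\mu\|\mathrm{Unif})$. This is the claim for $\bar q=k/n$. By convexity and $\phi(0)=0$, the left-hand side is nonincreasing in $\bar q$. ∎

**Lemma 2.** *For $y_1,\dots,y_T\le1$,*
$$\Big(1-\prod_t(1-y_t)\Big)_+\le\Big(\sum_ty_t\Big)_++2\sum_ty_t^2.$$

*Proof.* If some $y_t\ge1/\sqrt2$, the right-hand side is at least one. Otherwise use $1-w\le-\log w$ and $-\log(1-y)\le y+2y^2$, which holds for $y<1/\sqrt2$. ∎

### A.2 Proof of Theorem 1

Let $g_i=L(W)-\ell(W,Z_i)\in[-1,1]$, and set
$$a=\min\{x,1\},\quad\sigma=\max\{x,1\},\quad\theta=\frac{a\,\phi(\sigma)}{\sigma},\quad\alpha=\frac{24\lambda x}{\phi(x)}.$$
Then $a\sigma=x$, $\alpha<1$ and $\lambda\le a$. Also $\theta\ge2\phi(1)\phi(x)/x$, so
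$$17\lambda/\theta\le\alpha.\tag{4}$$

**Step 1: an extremal schedule.** A *schedule* consists of disjoint sets $A,H\subseteq[N]$ and sets $F_1,\dots,F_T\subseteq H$ with $0\le b-|F_t|\le|A|$. Under a schedule, $I_t$ is the union of $F_t$ and a uniform $(b-|F_t|)$-subset of $A$, drawn independently at each step. Thus $A$ contains the free indices, $H$ contains the indices with a prescribed inclusion pattern, and all other indices are deleted.

Let $\mathbb P$ be the law of the learner under a schedule. Let $\mathbb P^0$ be the corresponding law when every $W_t$ is drawn from its prior. Under $\mathbb P^0$, the buffer, $W$ and the pairs $(I_t,\omega_t)$ are all independent. Write $f_t=(d\rho_t/d\rho_t^0)(W_t)$ and $G=\sum_{i\in A\cup H}g_i$, and define
$$M=\mathbb E_{\mathbb P}\,e^{\lambda G-\alpha\widehat K}=\mathbb E_{\mathbb P^0}\Big[e^{\lambda G}\prod_tf_t^{1-\alpha}\Big]\in(0,\infty).$$

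There are finitely many schedules. Fix one that maximizes $Me^{-a^2|H|}$. The actual protocol is the schedule $A=[N]$, $H=\varnothing$. It therefore suffices to show, for the maximizer, that
$$\log M-a^2|H|\le2\lambda^2N+24\lambda bx.\tag{5}$$

**Step 2: tilting.** Define $d\mathbb Q=M^{-1}e^{\lambda G}\prod_tf_t^{1-\alpha}\,d\mathbb P^0$ and $J=\mathrm{KL}(\mathbb Q\|\mathbb P^0)$. Since $0<\alpha<1$ and $\mathbb E_{\mathbb P^0}\prod_tf_t=1$, the variable $\widehat K$ is $\mathbb Q$-integrable. Expanding the two divergences gives
$$\log M=\lambda\mathbb E_{\mathbb Q}G-\alpha J-(1-\alpha)\mathrm{KL}(\mathbb Q\|\mathbb P)\le\lambda\mathbb E_{\mathbb Q}G-\alpha J.\tag{6}$$

Every fixed set $C\subseteq[N]$ satisfies
$$\mathbb E_{\mathbb Q}\sum_{i\in C}g_i\le a|C|+J/\theta.\tag{7}$$
If $x\ge1$, this follows from $g_i\le1=a$. If $x<1$, Hoeffding's lemma under $\mathbb P^0$ and (DV) give the bound $\theta|C|/8+J/\theta$, and $\theta\le a$.

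We will prove that
$$\mathbb E_{\mathbb Q}G\le2\lambda N+20bx+17J/\theta+a|H|.\tag{8}$$
Together with (4), (6) and $\lambda\le a$, this gives (5).

Put $n=|A|$. If $n<2b\sigma$, then (8) follows from (7) with $C=A\cup H$. From now on assume that $\bar q=b/n\le1/(2\sigma)$.

**Step 3: information about the minibatches.** Given $(\mathcal D,W)$, the density of $\mathbb Q$ factorizes over $t$. The minibatches are therefore conditionally independent under $\mathbb Q$. For $i\in A$, put
$$B_{ti}=\mathbf 1\{i\in I_t\},\quad q_t=\frac{b-|F_t|}{n}\le\bar q,\quad u_{ti}=\mathbb E_{\mathbb Q}[B_{ti}\mid\mathcal D,W],$$
$$\xi_{ti}=\frac{u_{ti}-q_t}{\bar q},\qquad y_{ti}=\frac{u_{ti}-q_t}{1-q_t}.$$
Then
$$\sum_{i\in A}y_{ti}=0,\qquad-1\le-2\bar q\le y_{ti}\le1,\qquad|y_{ti}|\le2\bar q|\xi_{ti}|.\tag{9}$$
The chain rule for $J$ and Lemma 1 yield
$$\bar q\,\mathbb E_{\mathbb Q}\sum_{t}\sum_{i\in A}\phi(\xi_{ti})\le J.\tag{10}$$

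**Step 4: deleting an index.** Remove $i$ from $A$. This gives a valid schedule because $b\le n-1$. Denote its normalizer and tilted law by $M'$ and $\mathbb Q'$. Maximality gives $M'\le M$, and
$$\frac{d\mathbb Q'}{d\mathbb Q}=\frac M{M'}\,e^{-\lambda g_i}\prod_t\frac{1-B_{ti}}{1-q_t}.$$
Given $(\mathcal D,W)$, the product has conditional mean $\Lambda_i=\prod_t(1-y_{ti})$. Under $\mathbb Q'$, the transition $Z_i$ has law $P$ and is independent of $W$. Hence
$$1=\mathbb E_{\mathbb Q'}(1+g_i)\ge\mathbb E_{\mathbb Q}\big[(1+g_i)e^{-\lambda}\Lambda_i\big]\ge1+\mathbb E_{\mathbb Q}g_i-2\lambda-2\mathbb E_{\mathbb Q}(1-\Lambda_i)_+.$$
Write $Y_i=\sum_ty_{ti}$. By Lemma 2,
$$\mathbb E_{\mathbb Q}g_i\le2\lambda+2\mathbb E_{\mathbb Q}(Y_i)_++4\mathbb E_{\mathbb Q}\sum_ty_{ti}^2.\tag{11}$$

By (9) and $2\bar q\sigma\le1$, we have $y_{ti}^2\le2\bar q\min\{\xi_{ti}^2/\sigma,|\xi_{ti}|\}$. Now (2) and (10) give
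$$\mathbb E_{\mathbb Q}\sum_{t,i}y_{ti}^2\le\frac{2\sigma J}{\phi(\sigma)}\le\frac{2J}{\theta}.\tag{12}$$

**Step 5: prescribing an index.** Condition $\mathbb P$ on $(B_{ti})_t=\beta$, for a pattern $\beta\in\{0,1\}^T$ of positive probability. The result is the schedule in which $i$ has moved from $A$ to $H$ with pattern $\beta$. The sum $G$ is unchanged. If $M_\beta$ is the new normalizer, maximality gives
$$\frac{\mathbb Q((B_{ti})_t=\beta)}{\mathbb P((B_{ti})_t=\beta)}=\frac{M_\beta}{M}\le e^{a^2}.\tag{13}$$

Let $p=1/(4\bar q\sigma)$. The factors $1+p(B_{ti}-q_t)/(1-q_t)$ are at least $1/2$. Under $\mathbb P$ they are independent with mean one. Inequality (13) and conditional independence under $\mathbb Q$ therefore give
$$\mathbb E_{\mathbb Q}\,e^{\zeta_i}\le e^{a^2}\le1+2a^2,\qquad\text{where }\ \zeta_i=\sum_t\log(1+py_{ti}).\tag{14}$$

Let $h_i=pY_i-\zeta_i\ge0$. For $w\ge-1/2$ we have $w-\log(1+w)\le\min\{w^2,|w|\}$. Since $|py_{ti}|\le|\xi_{ti}|/(2\sigma)$, inequalities (2) and (10) imply
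$$\bar h:=\mathbb E_{\mathbb Q}\sum_{i\in A}h_i\le\frac{J}{2\bar q\,\phi(\sigma)}.$$

The zero-sum identity in (9) gives $\sum_i\zeta_i=-\sum_ih_i$. Combining this with (14),
$$\mathbb E_{\mathbb Q}\sum_{i\in A}(e^{\zeta_i}-1-\zeta_i)\le2na^2+\bar h.$$
Every real $\zeta$ satisfies $\zeta_+\le a/2+(e^\zeta-1-\zeta)/a$, and $p(Y_i)_+\le(\zeta_i)_++h_i$. Since $a\le1$, it follows that
$$\mathbb E_{\mathbb Q}\sum_{i\in A}(Y_i)_+\le4\bar q\sigma\Big(\frac52na+\frac{2\bar h}{a}\Big)\le10bx+\frac{4J}{\theta}.\tag{15}$$

**Step 6: conclusion.** Sum (11) over $A$ and insert (12) and (15):
$$\mathbb E_{\mathbb Q}\sum_{i\in A}g_i\le2\lambda N+20bx+16J/\theta.$$
Adding (7) with $C=H$ proves (8). ∎

### A.3 Proof of Theorem 2

(a) Append a step whose prior and posterior both equal $\rho_0$. This does not change $\widehat K$. Apply Theorem 1 to the critic drawn in that step, with $\lambda=\nu/N$. By Markov's inequality, with probability at least $1-\delta$,
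$$\log\mathbb E_{X\sim\rho_0}e^{\nu(L(X)-\widehat L_{\mathcal D}(X))}\le\nu\Gamma_x+2\nu^2/N+\log(1/\delta).$$
Now apply (DV).

(b) Let $l=\log(1/\delta)$. The claim is trivial if $l>2N$. Otherwise choose
$$x=\phi^{-1}\big((K+l)/b\big),\qquad\lambda=\min\big\{\sqrt{l/(2N)},\ \phi(x)/(25x)\big\}.$$
Theorem 1 and Markov's inequality give $\Delta\le\Gamma_x+2\lambda+l/(\lambda N)$ with probability at least $1-\delta$. When $\widehat K\le K$, this is at most
$$24qx+\frac{25x(K+l)}{N\phi(x)}+\sqrt{8l/N}=49qx+\sqrt{8l/N}.\qquad∎$$

### A.4 Proof of Proposition 1

Define $u_{ti},\xi_{ti},y_{ti}$ as in Step 3, now under the actual law $\mathbb P$ and with $q_t=\bar q=q$. They depend only on $\mathcal F_t=\sigma(\mathcal D,W_{\le t})$. Since $\mathrm{KL}(\mathbb P\|\mathbb P^0)=\mathbb E\widehat K$, the argument for (10) gives
$$\frac1N\,\mathbb E\sum_{t,i}\phi(\xi_{ti})\le\frac Kb.$$

Fix $i$. Let $V_t$ be the expected value of $g_i$ when the run is continued from $\mathcal F_t$ with minibatches that avoid $i$. Then $\mathbb EV_0=0$, $V_T=g_i$ and $|V_t|\le1$. Put $d_t=V_t-V_{t-1}$.

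By Bayes' rule, conditioning on $i\notin I_t$ multiplies the conditional law of $W_t$ by $1-y_{ti}$. Therefore
$$\mathbb E[d_t\mid\mathcal F_{t-1}]=\mathbb E[y_{ti}d_t\mid\mathcal F_{t-1}].$$
With $D_i=\sum_t\mathbb E|y_{ti}d_t|$, we obtain $\mathbb Eg_i\le D_i$ and
$$\sum_t\mathbb Ed_t^2=\mathbb EV_T^2-\mathbb EV_0^2-2\sum_t\mathbb E[V_{t-1}y_{ti}d_t]\le1+2D_i.$$

For $0<\tau<3/2$, Young's inequality and $|d_t|\le2$ give
$$\tau|\xi_{ti}d_t|\le\phi(\xi_{ti})+e^{\tau|d_t|}-1-\tau|d_t|\le\phi(\xi_{ti})+\frac{\tau^2d_t^2}{2(1-2\tau/3)}.$$
Let $D=N^{-1}\sum_iD_i$. Sum over $t$, average over $i$ and optimize $\tau$ to get
$$\frac{N-b}{b}\,D\le\sqrt{2(1+2D)K/b}+\frac{2K}{3b}.$$
Finally use $\sqrt{1+2D}\le1+D$ and $\mathbb E\Delta\le D$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Apply Jensen's inequality in Theorem 1, let $\lambda\downarrow0$, and take $x=\phi^{-1}(K/b)$. This gives $\mathbb E\Delta\le48q\phi^{-1}(K/b)$. Also $\Delta\le1$. Finally, $\mathbb Eg_i\le qT$, because $g_i$ has conditional mean zero when $i$ is never sampled.

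**The process.** Take a hub $0$ and leaves $1,\dots,m$. The hub moves to a uniform leaf, and each leaf moves to the hub. All rewards are zero. We use critics with $X(0)=0$ and $X(j)=\chi_jR/(1-\gamma)$, where $\chi_j\in\{0,1\}$.

A stationary transition contains one uniform leaf $j$ and has loss $c\chi_j$. The factor $c$ is $1$ or $\gamma^2$, according to the direction of the transition, and is independent of $j$. Its mean is $\bar c\ge1/2$.

**The learner.** Start with $\chi\equiv1$. Fix $0<v\le\min\{T,1/q\}$, and put $p=1/(4T)$.

- The prior copies the previous critic and resets each remaining leaf to zero independently with probability $p$.
- The posterior does the same, but uses probability $p(1+v)\le1/2$ for leaves that occur in the minibatch.

For $p\le u\le1/2$, the Bernoulli divergence satisfies
$$\mathrm{kl}(u\|p)=\int_p^u\frac{u-w}{w(1-w)}\,dw\le2p\,\phi(u/p-1).$$
Thus, on every path,
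$$\mathrm{KL}(\rho_t\|\rho_t^0)\le\frac{b\,\phi(v)}{2T}.\tag{16}$$

A leaf outside the buffer survives all steps with probability $\eta=(1-p)^T\ge3/4$. Given the buffer, a leaf inside it occurs in each minibatch with probability at least $q$, independently over steps. Its survival probability is at most
$$(1-p-pqv)^T\le\eta e^{-qv/4}\le\eta(1-qv/5).\tag{17}$$
For the final critic and sufficiently large $m$, we conclude that
$$\mathbb E\Delta\ge\bar c\eta\,(qv/5-N/m)\ge qv/16.$$
Take $v=\min\{\phi^{-1}(K/b),T,1/q\}$ and use (16). ∎

### A.6 Proof of Theorem 4

Put $x=\varepsilon/q$ and $\nu=b\varepsilon$.

(a) Condition on $(\mathcal D,W)$. Hoeffding's moment bound also holds for sampling without replacement [9, Theorem 4]. Hence (1) holds with $\widehat L_{\mathcal D}$ in place of $L$. With probability at least $1-\delta/2$, all the stated $\rho$ satisfy
$$\widehat L_{\mathcal D}(\rho)\le\widehat L_I(\rho)+\tfrac98\varepsilon.$$

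Next, $\nu/N=q\varepsilon=q^2x\le\min\{1/72,\,x/81\}\le\lambda_x$ by (3). If $\widehat K\le T\kappa$, then $\widehat K\le T^*\kappa=b\phi(x)$, and so $\Gamma_x\le48\varepsilon$. On this event, Theorem 2(a) at level $\delta/2$ gives
$$L(\rho)\le\widehat L_{\mathcal D}(\rho)+(49+2q)\varepsilon.$$
Add the two inequalities.

(b) Let $c_0=16(C+2)$ and $C'=15c_0^2$. Use the learner of A.5 with $v=c_0x$, and let $\rho_0$ be the point mass at its final critic.

This choice of $v$ is admissible. We have $qv=c_0\varepsilon\le1$, and (3) gives $T^*\ge\phi(1)x$, so $v\le T$. By (3) and (16), each step has divergence at most $\kappa/30$.

The function $w-1+e^{-w}$ is nonnegative, and it is at least $w/e$ for $w\ge1$. Since $\mathbb Ee^{-\widehat K}\le1$, Markov's inequality gives
$$\mathbb P(\widehat K>T\kappa)\le\frac{e\,\mathbb E\widehat K}{T\kappa}\le\frac e{30}.$$

As $m\to\infty$, the leaves in the buffer are distinct with probability tending to one, and $L(\rho_0)\to\bar c\eta$ in probability. Condition on $I$ and on a tuple of distinct leaves. The indicators of two indices belonging to one minibatch have nonpositive covariance, and the steps are independent. The survival indicators therefore have nonpositive covariances, as do the losses.

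It follows that $\widehat L_I(\rho_0)$ has variance at most $1/(4b)$. By (17), its mean is at most $\bar c\eta(1-qv/5)$. Recall that $\bar c\eta\ge3/8$ and $b^{-1/2}\le\varepsilon$. By Chebyshev's inequality, with probability at least $15/16-o(1)$,
$$L(\rho_0)-\widehat L_I(\rho_0)\ge qv/16-2\varepsilon=C\varepsilon.$$
Since $e/30+1/16<1/4$, the claim follows for large $m$. ∎

### A.7 Proof of Proposition 2

Use the process of A.5. Under $\rho_t$, let the $\chi_j$ be independent with
$$\rho_t(\chi_j=1)=\tfrac14+\tfrac12(1-\varepsilon/2)^{n_{tj}},$$
where $n_{tj}$ counts the minibatches up to step $t$ that contain leaf $j$. This distribution can be updated from $\rho_{t-1}$ and the current minibatch.

Each step changes at most $b$ probabilities. Each moves by at most $\varepsilon/4$ and stays in $[1/4,3/4]$. Bounding KL by the chi-squared divergence gives
$$\mathrm{KL}(\rho_t\|\rho_{t-1})\le b\cdot\frac{\varepsilon^2/16}{3/16}=\frac{b\varepsilon^2}{3}.$$

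Leaves outside the buffer have $n_{Tj}=0$. Leaves inside it satisfy $\mathbb E(1-\varepsilon/2)^{n_{Tj}}\le e^{-qT\varepsilon/2}$. The expected gap is therefore at least
$$\frac{\bar c}{2}\Big(1-e^{-qT\varepsilon/2}-\frac Nm\Big).$$
Since $\bar c/2\ge1/4$, the claim follows for large $m$. ∎
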